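# Exact conditions on the infeasibility threshold for global convergence of a safeguarded SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov's safeguard for linesearch sequential quadratic programming (SQP) forbids an increase of constraint violation whenever the current violation exceeds a threshold. A zero threshold gives bounded iterates without convexity, provided the subproblems are feasible and the violation has bounded level sets. A positive threshold gives global convergence for convex constraints with a bounded feasible set and a Slater point. We determine how far each result extends to a prescribed bounded sequence of thresholds $\bar p_k\ge0$. The first holds if and only if finitely many thresholds are positive. The second holds if and only if $\sum_k\sup_{j\ge k}\bar p_j=\infty$. When this sum is finite, in particular for the zero threshold, we construct for any given algorithmic parameters a smooth strongly convex objective on an ellipse for which the method, with identity matrices, converges to a nonstationary point from every sufficiently remote starting point. This failure survives small errors in the iterates. Thus no sequence of thresholds provides both guarantees. We show that the zero threshold does provide both if the initial trial stepsize is chosen by a two-sided test.

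**Keywords** Sequential quadratic programming · Global convergence · Linesearch · Constraint violation · Jamming · Counterexample

**Mathematics Subject Classification (2020)** 90C30 · 90C55 · 65K05

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in D=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

with continuously differentiable data. At an iterate $x^k$, the SQP method finds the solution $d^k$ of

$$\text{minimize } \langle f'(x^k),d\rangle+\tfrac12\langle H_kd,d\rangle\quad\text{subject to}\quad g_i(x^k)+\langle g_i'(x^k),d\rangle\le0,\ \ i=1,\dots,m.\tag{2}$$

Throughout, the matrices $H_k$ are symmetric, with eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Following Han [6], a stepsize along $d^k$ is selected to reduce the penalty function

$$\psi_\beta(x)=f(x)+\beta p(x),\qquad p(x)=\sum_{i=1}^m\max\{0,g_i(x)\}.$$

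Since $\psi_\beta$ may be unbounded below, its descent does not by itself confine the iterates. Solodov [9] therefore added to the backtracking linesearch the requirement

$$p(x^{k+1})\le p(x^k)\quad\text{if}\quad p(x^k)>\bar p,\tag{3}$$

where $\bar p\ge0$ is a parameter. His results concern two properties that such a method may have.

- **(B)** If the level sets of $p$ are bounded and the subproblems (2) are feasible, then every generated sequence $\{x^k\}$ is bounded.
- **(C)** If $f'$ and $g'$ are locally Lipschitz, $g$ is convex, $D$ is bounded and $g(\hat x)<0$ for some $\hat x$, then every infinite generated sequence is bounded, and all its accumulation points are Karush–Kuhn–Tucker (KKT) points.

Property (B) is proved for $\bar p=0$ in [9, Proposition 2], and property (C) for $\bar p>0$ in [9, Theorem 1]. It is not decided there whether either restriction on $\bar p$ is needed.

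One might expect (C) to hold for $\bar p=0$ as well. Indeed, (3) then restricts only the steps from infeasible points, where

$$p'(x^k;d^k)\le-p(x^k)<0\tag{4}$$

(see [9, (9)]), and it does not even ask for a decrease. However, take the problem

$$\text{minimize } \tfrac12\|x-(1,1)\|^2\quad\text{subject to}\quad \|x\|^2-1\le0,\tag{5}$$

with $H_k=I$ and trial stepsizes $1,\theta,\theta^2,\dots$, where $\theta\le1/3$. At $x=(-u,1)$, $u>0$, the SQP direction is $(1+u,0)$, and $p$ does not increase exactly for the stepsizes $\alpha\le2u/(1+u)$. Define $u_k$ by $(1+u_k)^{-1}=\prod_{j>k}(1-\theta^j)$. Then $\theta^{k+1}<2u_k/(1+u_k)<\theta^k$. The largest trial stepsize allowed by (3) is thus $\theta^{k+1}$, and it leads from $(-u_k,1)$ to $(-u_{k+1},1)$. These points converge to $(0,1)$, which is not a solution.

Example (5) needs a small $\theta$ and a very special starting point, so it could be dismissed as an accident. It also says little about the natural compromise of using thresholds $\bar p_k$ that tend to zero. Our main result, Theorem 1, addresses both points. For a prescribed bounded sequence of thresholds, (C) holds if and only if

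$$\sum_{k=0}^\infty\ \sup_{j\ge k}\bar p_j=\infty.\tag{6}$$

For instance, it is enough to have $\bar p_k=1/k$ along an arbitrarily sparse infinite set of indices, while $\bar p_k=(k+1)^{-1.01}$ for all $k$ is not enough.

If (6) fails then, for any $\theta\in(0,1)$, there is a strongly convex problem in two variables with one quadratic constraint on which the method with $H_k=I$ converges to the same nonstationary point from *all* starting points outside some ball. The failure persists when the directions after the first one carry errors bounded by a small multiple of $p(x^k)$. The objective in this construction is $C^\infty$ but not analytic, and it depends on the parameters and the thresholds. As a complement, we exhibit an open set of objectives on the unit disk, containing strongly convex quadratics, for which the zero threshold fails for all parameter values from suitable starting points.

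Property (B), on the other hand, holds if and only if $\bar p_k=0$ for all large $k$. Hence (B) and (C) exclude each other, unless something besides the thresholds is changed. We also show that for a constant threshold $\bar p\to0$, the worst-case number of iterations under the hypotheses of (C) grows like $1/\bar p$, up to logarithmic factors.

Let us place these results among earlier ones. Convergence to nonstationary points is well known for some other methods. In Wolfe's example of jamming [11], the search direction depends discontinuously on the iterate. In the example of Wächter and Biegler [10], interior point iterates stall at infeasible points of a nonconvex problem. Byrd, Marazzi and Nocedal [1] study related failures of Newton iterations. In our counterexamples to (C), the problem can be strongly convex, the limit is feasible, the constraint gradient there is nonzero, the penalty parameters are bounded, and the direction is a Lipschitz function of the iterate near the limit. In the stable example, the attraction is created by the jumps of the backtracking stepsize.

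Filter and funnel methods [3, 5, 7] also limit infeasibility; see [8] for an earlier SQP scheme with such a limit. Filters and funnels compare the violation at the trial point with bounds that they update adaptively, and our negative results do not apply to them. Complexity bounds of order $\varepsilon^{-2}$ for SQP-type methods without (3) can be found in [2]. We know of no earlier analysis of (C) for the zero threshold or for vanishing thresholds.

## 2 SQP with variable thresholds and the limits of its convergence

The solution $d^k$ of (2) and a corresponding multiplier $\mu^k\ge0$ satisfy

$$f'(x^k)+H_kd^k+\sum_{i=1}^m\mu_i^kg_i'(x^k)=0,\qquad \mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),d^k\rangle\big)=0\ \ \forall i.\tag{7}$$

For constant thresholds, the following method is Algorithm 1 of [9].

**Algorithm 1** (Safeguarded SQP with variable thresholds)

The data are $x^0\in\mathbb R^n$, $\delta>0$, $\sigma,\theta\in(0,1)$ and a bounded sequence $\bar p_k\ge0$. Put $\beta_{-1}=0$ and repeat the following for $k=0,1,\dots$

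1. Obtain $(d^k,\mu^k)$ from (2). If $d^k=0$, stop.
2. Let $\gamma_k=\max\{\mu_i^k\mid g_i(x^k)>0\}$, with $\gamma_k=0$ for $x^k\in D$. Let $\beta_k=\gamma_k+\delta$ if $\beta_{k-1}\le\gamma_k$, and $\beta_k=\beta_{k-1}$ otherwise.
3. Let $\Delta_k=\langle f'(x^k),d^k\rangle-\beta_kp(x^k)+\frac12\langle H_kd^k,d^k\rangle$. Take as $\alpha_k$ the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying
$$\psi_{\beta_k}(x^k+\alpha d^k)\le\psi_{\beta_k}(x^k)+\sigma\alpha\Delta_k\tag{8}$$
and, if $p(x^k)>\bar p_k$, also
$$p(x^k+\alpha d^k)\le p(x^k).\tag{9}$$
4. Let $x^{k+1}=x^k+\alpha_kd^k$.

By [9, Proposition 1], whenever (2) is feasible the algorithm either stops at a KKT point or completes the linesearch. From (7) and Step 2,

$$\Delta_k=-\tfrac12\langle H_kd^k,d^k\rangle+\sum_{i=1}^m\mu_i^kg_i(x^k)-\beta_kp(x^k)\le-\tfrac{c_1}2\|d^k\|^2.\tag{10}$$

We begin by identifying the only way in which (C) can fail. The boundedness argument and the estimate (12) below are taken from [9].

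**Proposition 1** *Under the hypotheses of (C), let Algorithm 1 generate an infinite sequence.*

(a) *The sequences $\{x^k\}$, $\{d^k\}$, $\{\mu^k\}$ and $\{\beta_k\}$ are bounded, and*
$$\sum_k\alpha_k\|d^k\|^2<\infty.\tag{11}$$

(b) *If some accumulation point is not a KKT point, then $\{x^k\}$ converges to it, $\sum_k\alpha_k<\infty$, and (6) fails.*

(c) *If $\bar p_k\equiv\bar p\in(0,1]$, then $\|d^k\|>\varepsilon$ for at most $C(\varepsilon^{-2}+\bar p^{-1})$ indices $k$, where $C$ is independent of $\varepsilon>0$ and $\bar p$.*

*Proof* (a) The function $p$ is convex and $D$ is nonempty and bounded, so all level sets of $p$ are bounded. By convexity, $\hat x-x^k$ is feasible in (2). Comparing its objective value with that of $d^k$ shows that $d^k$ is bounded as long as $x^k$ lies in a bounded set.

Let $P$ be an upper bound for the thresholds. If $p(x^k)\le P$, it follows that $p(x^{k+1})$ is bounded by a constant. Otherwise $p(x^{k+1})\le p(x^k)$. Hence $\{x^k\}$ and $\{d^k\}$ are bounded.

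Put $v^k=\hat x-x^k-d^k$. If $\mu_i^k>0$, complementarity and convexity give $\langle g_i'(x^k),v^k\rangle\le g_i(\hat x)<0$. Multiplying the first equality in (7) by $v^k$, we get

$$\sum_i\mu_i^k|g_i(\hat x)|\le\langle f'(x^k)+H_kd^k,v^k\rangle.$$

Thus $\{\mu^k\}$ is bounded, and so is the nondecreasing sequence $\{\beta_k\}$. By (8) and (10),

$$\tfrac{\sigma c_1}{2}\alpha_k\|d^k\|^2\le\psi_{\beta_k}(x^k)-\psi_{\beta_{k+1}}(x^{k+1})+(\beta_{k+1}-\beta_k)p(x^{k+1}),$$

and summation gives (11). All these bounds depend on the thresholds only through $P$.

(b) The Lipschitz continuity of the derivatives and the constraints of (2) yield $L>0$ such that, for $\alpha\in[0,1]$,

$$p(x^k+\alpha d^k)\le(1-\alpha)p(x^k)+L\alpha^2\|d^k\|^2,\tag{12}$$

$$\psi_{\beta_k}(x^k+\alpha d^k)\le\psi_{\beta_k}(x^k)+\alpha\Delta_k+L\alpha^2\|d^k\|^2.$$

In view of (10), there is $\hat\alpha\in(0,1]$ such that (8) holds for all $\alpha\le\hat\alpha$ and all $k$. If $\alpha_k<\theta\hat\alpha$, the trial value $\alpha_k/\theta$ must have been rejected by (9). Using (12), we obtain the implication

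$$\alpha_k<\theta\hat\alpha\quad\Longrightarrow\quad\bar p_k<p(x^k)\le(L/\theta)\,\alpha_k\|d^k\|^2.\tag{13}$$

Let $\bar x$ be an accumulation point which is not a KKT point. There are $\varepsilon>0$ and a ball centered at $\bar x$ such that $\|d^k\|\ge\varepsilon$ for all iterates in this ball. Otherwise we could pass to the limit in (7) and in the constraints of (2), and obtain the KKT conditions at $\bar x$. By (11), the steps starting in the ball have finite total length. Since the iterates come arbitrarily close to $\bar x$ infinitely often, they eventually stay in the ball and converge to $\bar x$. Then (11) gives $\sum_k\alpha_k<\infty$.

Consequently, (13) applies for all large $k$. Hence $\{p(x^k)\}$ is summable and, by (9), eventually nonincreasing. For large $k$ we thus have $\sup_{j\ge k}\bar p_j\le\sup_{j\ge k}p(x^j)=p(x^k)$, so that (6) fails.

(c) Take $P=1$. By (13), each index with $\|d^k\|>\varepsilon$ contributes at least $\min\{\theta\hat\alpha\varepsilon^2,\theta\bar p/L\}$ to the sum in (11). □

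In a failing run, then, the violation tends to zero *too quickly*. This suggests a two-sided test in the spirit of Goldstein [4]. If $x^k\in D$ or $p(x^k+d^k)\le p(x^k)$, let $\tau_k=1$. Otherwise, let $\tau_k$ be any $\tau\in(0,1)$ with

$$(1-\tau/2)\,p(x^k)\le p(x^k+\tau d^k)\le p(x^k).\tag{14}$$

**Proposition 2** *Such a $\tau_k$ is found by finitely many bisections. Algorithm 1 with $\bar p_k\equiv0$ and the trial stepsizes $\tau_k,\tau_k\theta,\tau_k\theta^2,\dots$ has both properties (B) and (C).*

*Proof* Starting with $[0,1]$, replace the left endpoint by the midpoint if the first inequality in (14) fails there, and the right endpoint if the second one fails. If this went on forever, the intervals would shrink to a point $\tau$, which is positive by (4). We would get $p(x^k)\le p(x^k+\tau d^k)\le(1-\tau/2)p(x^k)$, a contradiction. The subsequent backtracking is finite because of (4) and $\psi_{\beta_k}'(x^k;d^k)\le\Delta_k<0$.

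For (B) we argue as in [9]. If $x^k\in D$, then $d=0$ is feasible in (2), whence $\|d^k\|\le2\|f'(x^k)\|/c_1$. As $D$ is compact, $p(x^{k+1})$ is then bounded by a constant. If $x^k\notin D$, then $p(x^{k+1})\le p(x^k)$. So the iterates stay in one level set of $p$.

For (C), the proof of Proposition 1 still gives part (a), the estimate (12) and the number $\hat\alpha$. It also gives $\sum_k\alpha_k<\infty$ if some accumulation point is not a KKT point. Assume that this happens. For $x^k\notin D$, convexity of $p$ implies (9) for all $\alpha\le\tau_k$. Therefore $\alpha_k=\tau_k$ or $\alpha_k\ge\theta\hat\alpha$, and so $\alpha_k=\tau_k<1$ for all large $k$. For these $k$ we have $p(x^{k+1})\ge(1-\alpha_k/2)p(x^k)>0$, and hence $\liminf_kp(x^k)>0$. But (12) and (14) give $p(x^k)\le2L\alpha_k\|d^k\|^2\to0$, a contradiction. □

We return to Algorithm 1 as stated. Our counterexamples to (C) use $H_k=I$ and a single constraint $g(x)=Q(x)-g_0$, where $Q$ is a positive definite quadratic form and $g_0>0$. At a point $x$ with $g(x)>0$, the multiplier and the solution of the subproblem are

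$$\mu=\max\{0,\,g-\langle g',f'\rangle\}/\|g'\|^2,\qquad d=-f'-\mu g',$$

where the argument $x$ is omitted. Define the positive quantities

$$s=-\langle g',d\rangle=\max\{g,\langle g',f'\rangle\},\qquad b=Q(d),\qquad a=s/b.\tag{15}$$

Then

$$g(x+\alpha d)=g(x)-\alpha(s-\alpha b),\tag{16}$$

so (9) is equivalent to $\alpha\le a(x^k)$. The false limits will be points $x^*$ such that

$$g(x^*)=0,\qquad f'(x^*)\ne0,\qquad\langle g'(x^*),f'(x^*)\rangle=0.\tag{17}$$

Such points are clearly not KKT points. Near them, the safeguard alone determines the stepsize.

**Proposition 3** *In the setting just described, let (17) hold. There is a neighbourhood $V$ of $x^*$, depending on $f$ only through its values near $x^*$, with the following property. If $x^k\in V$, $g(x^k)>\bar p_k$ and $\beta_{k-1}\le1+\delta$, then $\beta_k\le1+\delta$, and $\alpha_k$ is the power of $\theta$ determined by*

$$\theta\,a(x^k)<\alpha_k\le a(x^k).\tag{18}$$

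*Proof* As $x\to x^*$ with $g(x)>0$, we have $\mu\to0$, $d\to-f'(x^*)$ and $a\to0$. For small $V$ this gives $\beta_k\le1+\delta$ and $a(x^k)<1$. As $V$ shrinks, $\Delta_k=-\frac12\|f'(x^*)\|^2+o(1)$, while uniformly for $0<\alpha\le a(x^k)$,

$$\frac{\psi_{\beta_k}(x^k+\alpha d^k)-\psi_{\beta_k}(x^k)}{\alpha}\le\frac{f(x^k+\alpha d^k)-f(x^k)}{\alpha}=-\|f'(x^*)\|^2+o(1).$$

Hence (9) implies (8). □

Our first use of this fact shows that the failure in (5) is caused neither by a small $\theta$ nor by exceptional problem data.

**Proposition 4** *Let $g(x)=\|x\|^2-1$ on $\mathbb R^2$ and let $f$ be of class $C^2$. Suppose that $x^*$ satisfies (17) and, with $d^*=-f'(x^*)$,*

$$\tfrac12\|d^*\|^2<\langle x^*,f''(x^*)d^*\rangle<\|d^*\|^2.\tag{19}$$

*Then for any $\sigma,\theta,\delta$ there is a starting point from which Algorithm 1, with $H_k=I$ and $\bar p_k\equiv0$, converges to $x^*$.*

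The hypotheses hold at $x^*=(0,1)$ for the strongly convex quadratic

$$f(x)=\tfrac12x_1^2+\tfrac34x_1(x_2-1)+\tfrac12(x_2-1)^2-x_1.$$

By (19), $x^*$ is a simple zero of $\langle x,f'(x)\rangle$ on the unit circle. The hypotheses therefore persist, at a nearby point, under all perturbations of $f$ that are small in $C^2$.

*Proof* We construct the iterates backwards. Put $\tilde s=\langle g',f'\rangle$ and $\tilde a=\tilde s/\|f'\|^2$. Wherever $\tilde s\ge g>0$, we have $d=-f'$ and $a=\tilde a$. At $x^*$, the derivatives of $\tilde a$ and $\tilde s-g$ in the direction $-d^*$ are $\lambda$ and $\lambda\|d^*\|^2$, where

$$\lambda=2-2\langle x^*,f''(x^*)d^*\rangle/\|d^*\|^2\in(0,1).$$

Fix $0<\lambda_1<\lambda<\lambda_2<1$ and $\eta=\lambda_1(1-\theta)/2$. For $z$ near $x^*$ and small $\alpha$, let $x(\alpha)$ be the local solution of $x-\alpha f'(x)=z$. Its derivative in $\alpha$ is close to $-d^*$. Hence there are $\rho\in(0,1)$ and $M>0$ such that, for $\|z-x^*\|\le\rho$ and $0\le\alpha\le\rho$,

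$$\lambda_1\le\frac{d}{d\alpha}\tilde a(x(\alpha))\le\lambda_2,\qquad\frac d{d\alpha}(\tilde s-g)(x(\alpha))>0,\qquad\|x'(\alpha)\|\le M\lambda_1.\tag{20}$$

Suppose also that $\tilde s(z)\ge g(z)>0$ and $\tilde a(z)\le\theta\rho(1-\lambda_2)$. The function $\tilde a(x(\alpha))-(1+\eta)\alpha$ is strictly decreasing on $[0,\rho]$ and has a zero $\alpha^*\in(0,\theta\rho]$. Let $\alpha$ be the power of $\theta$ in $(\theta\alpha^*,\alpha^*]$, and call $x=x(\alpha)$ the predecessor of $z$. Since $\tilde a(x)\le\tilde a(x(\alpha/\theta))-2\eta\alpha/\theta$, we have

$$(1+\eta)\alpha\le\tilde a(x)\le(1-\eta)\alpha/\theta.\tag{21}$$

In particular, $g(x)-g(z)=\alpha\|f'(x)\|^2(\tilde a(x)-\alpha)>0$. Together with (20), this gives $\tilde s(x)\ge g(x)>0$. Also, by (20) and (21),

$$(1-\lambda_2)\tilde a(x)\le\tilde a(z)\le(1-\theta\lambda_1)\tilde a(x),\qquad\|x-z\|\le M(\tilde a(x)-\tilde a(z)).\tag{22}$$

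For large $N$, the point $z^N=x^*-d^*/N$ satisfies $\tilde s>g>0$. Fix a small $\varepsilon>0$ and take successive predecessors of $z^N$ until $\tilde a\ge\varepsilon$ for the first time. By (22) this takes finitely many steps, and every point $x$ obtained satisfies

$$\tilde a(x)\le\varepsilon/(1-\lambda_2),\qquad\|x-x^*\|\le\|z^N-x^*\|+M\tilde a(x).$$

For small $\varepsilon$ and large $N$, the construction is therefore legitimate and stays in a closed ball contained in $V$.

Number each chain in forward order, so that it ends at $z^N$. By (22), its length tends to infinity with $N$, and the value of $\tilde a$ at its $k$-th point lies between $\varepsilon(1-\lambda_2)^k$ and $\varepsilon(1-\theta\lambda_1)^k/(1-\lambda_2)$. A diagonal subsequence gives an infinite sequence $x^{k+1}=x^k-\alpha_kf'(x^k)$ in $V$. Here $\alpha_k$ is a power of $\theta$, each pair $(x^k,\alpha_k)$ satisfies (21), $\tilde s(x^k)\ge g(x^k)$, and $\|x^k-x^*\|\le M\tilde a(x^k)\to0$. By (21), $g(x^k)$ decreases strictly. Its limit is zero, so it is positive. Proposition 3 now shows that Algorithm 1 generates this sequence. □

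We come to the main construction. It has to attract an open set of points, and to keep their violations above the prescribed thresholds. Let

$$g(x)=x_1^2+2x_2^2-3,\qquad x^*=(1,1).$$

The coordinates

$$t=\ln x_2-2\ln x_1,\qquad y=g(x)$$

map the open positive quadrant diffeomorphically onto $\mathbb R\times(-3,\infty)$, and send $x^*$ to the origin. The gradients $t'=(-2/x_1,1/x_2)$ and $g'=(2x_1,4x_2)$ are orthogonal everywhere. Let $\kappa(t)$ be the value of $(1-2t)^2Q(t')/\|g'\|^2$ at the point with coordinates $(t,0)$.

For $j\ge1$ let $r_j=4^{-j}$, and let $h_j$ be the power of $\theta$ with

$$\theta j^3r_j<h_j\le j^3r_j.$$

Note that $r_j=o(h_j)$ and $h_j^2=o(r_j)$. Let $N_j\ge0$ be any integers such that

$$\sum_jr_jN_j<\infty.\tag{23}$$

Lay out adjacent intervals $I_1,I_2,\dots$ from left to right, accumulating at $t=0$. Each $I_j$ consists of four consecutive intervals $I_j^1,I_j^2,I_j^3,I_j^4$, closed on the left and open on the right, of lengths

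$$j^{-4},\qquad j^{-2},\qquad j^{-4},\qquad j^{-2}+2r_jN_j.$$

The total length is finite by (23). Choose smooth functions $\chi_j:\mathbb R\to[0,1]$ that equal one on $I_j^2$, vanish outside $I_j^1\cup I_j^2\cup I_j^3$, and have $l$-th derivatives of order $O(j^{4l})$ for each $l$. Define

$$w(t)=\sum_{j\ge1}\chi_j(t)\Big(h_j\kappa(t)+\frac{r_j}{100}\Big),\qquad F=t^2-t-\frac{y^2}{200}+y\,w(t).\tag{24}$$

The $l$-th derivative of the $j$-th term of $w$ is $O(j^{4l+3}4^{-j})$. Hence $w$ is $C^\infty$. It vanishes for $t\ge0$, so all its derivatives vanish at zero. Thus $F'(x^*)=(2,-1)$, and (17) holds for $F$. In the basis $(-2,1)$, $(1,2)$, the bilinear form

$$F''(x^*)=\operatorname{diag}(-2,1)+2\,t't'^{\top}-g'g'^{\top}/100$$

has the matrix $\begin{pmatrix}43&6\\6&1\end{pmatrix}$, so it is positive definite.

The purpose of (24) is as follows. On $I_j^2$, the stepsize $h_j$ is barely acceptable below the level $y=r_j$, and it leaves $y$ almost unchanged. Above this level it is rejected, and the shorter step reduces $y$ substantially. The iterates are thus collected near $y=r_j$. The interval $I_j^4$ then delays them for at least $N_j$ iterations. Put

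$$E_j=\{x\mid t\in I_j^1,\ r_j<y<8r_j\},\qquad Z_j=\{x\mid t\in I_j,\ r_j/2<y<9r_j\}.$$

**Proposition 5** *Let $d(\cdot)$ and $a(\cdot)$ correspond to the objective $F$, and let $J$ be sufficiently large. Consider any sequence that starts in $E_J$ and satisfies*

$$x^{k+1}=x^k+\alpha_k\big(d(x^k)+e^k\big),\qquad\|e^k\|\le p(x^k),\tag{25}$$

*where $\alpha_k$ is the power of $\theta$ given by (18). This sequence stays in $\bigcup_{j\ge J}Z_j$, passes through $Z_J,Z_{J+1},\dots$ in this order, has at least $N_j$ terms in $Z_j$ for each $j\ge J$, and converges to $x^*$.*

*Proof* Asymptotic estimates refer to $j\to\infty$ and are uniform on $Z_j$. Constants do not depend on $j$.

On $Z_j$ we have $w=O(h_j)$ and $w'=O(1)$. By (15) and the orthogonality of $t'$ and $g'$,

$$s=\max\{y,\ \|g'\|^2(w-y/100)\}=O(h_j),\qquad d=(1-2t-yw')\,t'-s\,g'/\|g'\|^2.$$

Consequently $d=(-2,1)+o(1)$, $b=6+o(1)$, $\|g'\|^2=20+o(1)$ and $b=\|g'\|^2\kappa(t)+O(h_j)$. Substituting (24) and using $h_j^2=o(r_j)$ and $r_j=o(h_j)$, we obtain

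$$s=h_jb+\frac{r_j-y}{5}+o(r_j)\ \ \text{ if } t\in I_j^2,\qquad\quad s=y\ \ \text{ if }t\in I_j^4.\tag{26}$$

Consider one step (25) from a point of $Z_j$, with stepsize $\alpha\le s/b=O(h_j)$. Let $u$ and $v$ be the increments of $t$ and $y$. By Taylor's formula and (16),

$$u=(5+o(1))\alpha,\qquad v=-\alpha(s-\alpha b)+O(r_j\alpha),\qquad0\le s-\alpha b\le s.\tag{27}$$

In particular, $0<u=O(h_j)$ and $|v|=O(h_j^2)=o(r_j)$. We claim that there are $C,c>0$ such that, for large $j$,

(i) $-Ch_ju\le v\le Cr_ju$ in all cases;

(ii) $v\ge-Cr_ju$ if $t\in I_j^4$, or if $t\in I_j^2$ and $y\le3r_j/4$;

(iii) $v\le-ch_ju$ if $t\in I_j^2$ and $y\ge3r_j/2$.

Assertion (i) and the first case of (ii) are immediate from (26) and (27). In the second case of (ii), (26) gives $0<s-h_jb=O(r_j)$. Then $h_j<a<h_j/\theta$, so $\alpha=h_j$ and $s-\alpha b=O(r_j)$. In case (iii), (26) gives $a<h_j$. Then $\alpha\le\theta h_j$ and $s-\alpha b\ge(1-\theta)h_jb-O(r_j)$. In both cases (27) yields the claim.

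Now follow the sequence from a point of $E_j$ up to and including its first point outside $Z_j$. Such a point exists because $\alpha>\theta y/b$ is bounded away from zero on $Z_j$. The increments $u$ of the steps starting in any subinterval of $I_j$ add up to at most its length plus $O(h_j)$. Since $h_j=o(j^{-4})$, no step can jump over any of the intervals $I_j^2,I_j^3,I_j^4,I_{j+1}^1$.

The length of $I_j$ tends to zero. So, by (i), all the increases of $y$ add up to $o(r_j)$. By (i) on $I_j^1\cup I_j^3$ and (ii) elsewhere, the decreases of $y$ in the steps starting with $y\le3r_j/4$ add up to at most

$$Ch_j\big(2j^{-4}+O(h_j)\big)+o(r_j)=o(r_j).$$

A step starting above $3r_j/4$ ends above $3r_j/4-o(r_j)$. Hence all the points considered satisfy

$$(3/4-o(1))\,r_j<y<(8+o(1))\,r_j.\tag{28}$$

The sequence therefore leaves $Z_j$ at a point with $t\in I_{j+1}^1$.

If all points with $t\in I_j^2$ had $y\ge3r_j/2$, then by (iii) the steps from these points would reduce $y$ by at least

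$$ch_j\big(j^{-2}-O(h_j)\big)\ge c\,\theta jr_j/2.$$

For large $j$ this contradicts (28). So one of these points has $y<3r_j/2$, and all the later points considered have $y<2r_j=8r_{j+1}$. Together with (28), this places the exit point in $E_{j+1}$.

Finally, on $I_j^4$ we have $u\le(5/6+o(1))y<2r_j$, by (26) and (27). The first point with $t\in I_j^4$ is within $O(h_j)<j^{-2}$ of the left endpoint. At least $N_j$ steps are thus needed to cross $I_j^4$. Induction on $j$ completes the proof, since the sets $Z_j$ shrink to $x^*$. □

It remains to examine (B). The next example shows that convexity of $g$ in [9, Proposition 2] cannot be replaced by convexity of the set $D$. Its constraint has a vanishing derivative at a boundary point of $D$, which the hypotheses of (B) allow.

**Proposition 6** *Let $\sigma,\theta,\delta$ be given, and let infinitely many thresholds be positive. There are $C^\infty$ functions $f,g:\mathbb R\to\mathbb R$ such that $D=[-1,0]$, $g<0$ on $(-1,0)$, the level sets of $p$ are bounded, (2) is feasible at every point, and Algorithm 1 with $H_k=1$ and $x^0=1$ generates an unbounded sequence.*

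*Proof* Choose indices $k_1,k_2,\dots$ with $\bar p_{k_i}>0$ and $k_{i+1}\ge k_i+2$. Call the indices $k_i+1$ far and all others near. For $k=k_i+1$ put $x^k=-i-1$ and $\varepsilon_k=i$. For near $k$ put $x^k=2^{-k}$, and choose $0<\varepsilon_k\le2^{-k^2}$ so that $\varepsilon_{k_i}\le\bar p_{k_i}$, and $\varepsilon_l\le(1-\sigma)\varepsilon_k$ for any near indices $k<l$. Let $d^k=x^{k+1}-x^k$. We first construct $g$ with

$$g(x^k)=\varepsilon_k,\qquad g'(x^k)=m_k:=-\varepsilon_k/d^k.\tag{29}$$

For near $k$ we have $0<m_k\le2^{k+1}\varepsilon_k$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes beyond $\sigma/20$. Fix also a smooth $\omega$ that is positive on $(0,1)$ and zero elsewhere. For consecutive near indices $k<l\le k+2$, set on $[x^l,x^k]$

$$g'(x)=m_l\varphi(\xi)+m_k\varphi(1-\xi)+A_k\omega(\xi),\qquad\xi=\frac{x-x^l}{x^k-x^l}.$$

The first two terms have total integral at most $\sigma\varepsilon_k/2$. So the integral of $g'$ equals $\varepsilon_k-\varepsilon_l$ for some positive $A_k=O(2^k\varepsilon_k)$. This defines a smooth $g$ on $(0,1]$ that satisfies (29) and $g'>0$. On $[x^l,x^k]$ its $r$-th derivative is $O(2^{rk-k^2})$, so $g$ and all its derivatives tend to zero at the origin.

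Continue $g$ linearly for $x\ge1$, and put $g(0)=0$ and $g(x)=-(x+1)e^{1/x}$ on $[-1,0)$. Continue it smoothly to $x<-1$, with $g'<0$, so that (29) holds at the far points. This is possible because these points do not accumulate, the prescribed slopes are negative, and the prescribed values increase to the left. Now $g(x)\to\infty$ as $|x|\to\infty$, and $g'\ne0$ outside $D$. This gives the stated properties of $g$.

Let $f=0$ on $[-1,\infty)$. We prescribe $f$ and $f'$ at the far points recursively, so that the algorithm produces $d^k$ and accepts the unit stepsize. Any smooth function interpolating these data will then do.

If $k$ is near, then $d^k$ solves (2) by (29), and $\Delta_k\ge-\beta_k\varepsilon_k$. The right-hand side of (8) at $\alpha=1$ is therefore at least $(1-\sigma)\beta_k\varepsilon_k$. If $k+1$ is near too, (8) and (9) follow. If $k+1$ is far, (9) is not required, and we secure (8) by putting $f(x^{k+1})=-\beta_k\varepsilon_{k+1}$.

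If $k$ is far, choose $\mu^k>0$ with $\sigma\mu^k\varepsilon_k\ge(d^k)^2/2-f(x^k)$, and put $f'(x^k)=-d^k-\mu^km_k$. Then $(d^k,\mu^k)$ solves (2). By the equality in (10),

$$\psi_{\beta_k}(x^k)+\sigma\Delta_k\ge(1-\sigma)\beta_k\varepsilon_k\ge\beta_k\varepsilon_{k+1}=\psi_{\beta_k}(x^{k+1}),$$

because $\varepsilon_k\ge1$ and $\varepsilon_{k+1}\le1-\sigma$. So (8) and (9) hold with $\alpha=1$. □

We can now state the complete result.

**Theorem 1** *Fix $\sigma,\theta\in(0,1)$, $\delta>0$ and a bounded sequence of thresholds $\bar p_k\ge0$.*

(a) *Algorithm 1 has property (B) if and only if finitely many thresholds are positive. It has property (C) if and only if (6) holds. In particular, it never has both.*

(b) *Suppose that (6) fails. Then there are a strongly convex $C^\infty$ function $f$ on $\mathbb R^2$ with bounded Hessian, a strongly convex quadratic $g$ with a Slater point, a feasible point $x^*$ which is not a KKT point, and $\nu>0$, such that for $H_k=I$ and every $x^0$ of sufficiently large norm,*

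$$x^k\to x^*,\qquad\text{and}\qquad p(x^k)>\bar p_k,\quad\|d^k\|\ge\nu\quad\forall k.$$

*This remains true if, for $k\ge1$, Step 4 is replaced by $x^{k+1}=x^k+\alpha_k(d^k+e^k)$ with arbitrary errors satisfying $\|e^k\|\le\nu p(x^k)$.*

(c) *There are a problem of the kind described in (b), a starting point and $c,\nu>0$ such that, for $H_k=I$ and every sufficiently small constant threshold $\bar p>0$, one has $\|d^k\|\ge\nu$ for all $k\le c/(\bar p\ln^2\bar p)$. Thus the exponent of $\bar p$ in Proposition 1(c) cannot be improved.*

*Proof* We start with (b). Let $\hat p_k=\sup_{j\ge k}\bar p_j$, and let $N_j$ be the number of indices $k$ with $\hat p_k>r_{j+1}/2$. Then

$$\sum_jr_jN_j=\sum_k\ \sum_{j:\ r_j<8\hat p_k}r_j\le11\sum_k\hat p_k<\infty,$$

which is (23). Take $g$, $x^*$ and $F$ as in (24). We first prove (b) for $\delta=1$ and the thresholds $\bar p_k/\Lambda$, with a suitable $\Lambda\ge1$, and then rescale.

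Let $q$ be the second-order Taylor polynomial of $F$ at $x^*$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For small $\rho>0$, the function

$$F_1=q+\chi(\|x-x^*\|/\rho)\,(F-q)$$

is smooth on $\mathbb R^2$, and $F_1''=q''+O(\rho)$ uniformly. Fix $\rho$ so that $F_1$ is strongly convex. Let $V$ be a neighbourhood from Proposition 3, with $\delta=1$, that is valid for all objectives equal to $F$ on the ball $\|x-x^*\|\le\rho$. Fix $J$ so large that Proposition 5 applies and that, for all $j\ge J$, the set $Z_j$ lies in $V$ and in this ball, and $\|d\|\ge1$ on $Z_j$. Choose $z$ in the interior of $E_J$, and $\Lambda\ge1$ with $\hat p_0/\Lambda\le r_J/2$. Define

$$f=\zeta F_1+(1-\zeta)\tfrac12\|x-z\|^2,\qquad\zeta(x)=\chi(T^{-1}\ln\|x\|),\quad\zeta(0)=1.$$

For large $T$, on the annulus $e^T\le\|x\|\le e^{2T}$ we have $F_1=q$, $\zeta'=O(T^{-1}\|x\|^{-1})$ and $\zeta''=O(T^{-1}\|x\|^{-2})$. Hence $f''=\zeta q''+(1-\zeta)I+O(1/T)$ there. So for large $T$ the function $f$ is strongly convex with bounded Hessian. It equals $F$ for $\|x-x^*\|\le\rho$, and $\frac12\|x-z\|^2$ for $\|x\|\ge e^{2T}$.

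Let $\|x^0\|$ be large. Then $-f'(x^0)=z-x^0$, and

$$g(x^0)+\langle g'(x^0),z-x^0\rangle=g(z)-Q(z-x^0)<0.$$

Thus $d^0=z-x^0$, $\mu^0=0$, $\beta_0=1$ and $\Delta_0=-\psi_1(x^0)$. For $\alpha=1$, the tests (8) and (9) read $\psi_1(z)\le(1-\sigma)\psi_1(x^0)$ and $p(z)\le p(x^0)$. Both hold, so $x^1=z$. Also $p(x^0)>\bar p_0$ and $\|d^0\|\ge1$.

Consider a sequence (25) starting from $x^1=z$. If $x^k\in Z_J$, then $p(x^k)>r_J/2\ge\bar p_k/\Lambda$. If $x^k\in Z_{j+1}$ with $j\ge J$, then $k\ge N_j$ by Proposition 5. Since $\{\hat p_k\}$ is nonincreasing, this implies

$$\bar p_k/\Lambda\le\hat p_k\le r_{j+1}/2<p(x^k).$$

The safeguard is therefore in force at every iteration. By Proposition 3 and induction, the stepsizes of Algorithm 1 are those in (25). Proposition 5 now gives the conclusions of (b), with $\nu=1$, for $\delta=1$ and the thresholds $\bar p_k/\Lambda$.

For the given $\delta$ and $\bar p_k$, put $R=(\Lambda\delta)^{1/2}$ and pass to the functions $R^2f(x/R)$ and $\Lambda g(x/R)$. This multiplies iterates and directions by $R$, violations by $\Lambda$, multipliers and penalty parameters by $R^2/\Lambda=\delta$, and both sides of (8) by $R^2$. The runs just described become runs with the parameter $\delta$ and the thresholds $\bar p_k$, with the same stepsizes. This proves (b), with the limit $Rx^*$ and $\nu=R/\Lambda$.

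In (a), the assertion about (C) follows from Proposition 1 and part (b). If finitely many thresholds are positive, the argument for (B) in the proof of Proposition 2 applies from some iteration on. Otherwise (B) fails by Proposition 6.

For (c), apply (b) to $\bar p_k=1/\big((k+2)\ln^2(k+2)\big)$ and fix one of the resulting runs without errors. As long as $\bar p_k\ge\bar p$, we have $p(x^k)>\bar p$, so the algorithm with the constant threshold $\bar p$ performs the same iterations. For small $\bar p$, the inequality $\bar p_k\ge\bar p$ holds for all $k\le1/(2\bar p\ln^2\bar p)$. □

## References

1. Byrd, R.H., Marazzi, M., Nocedal, J.: On the convergence of Newton iterations to non-stationary points. Math. Program. **99**, 127–148 (2004)
2. Facchinei, F., Kungurtsev, V., Lampariello, L., Scutari, G.: Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity. Math. Oper. Res. **46**, 595–627 (2021)
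3. Fletcher, R., Leyffer, S.: Nonlinear programming without a penalty function. Math. Program. **91**, 239–269 (2002)
4. Goldstein, A.A.: On steepest descent. SIAM J. Control **3**, 147–151 (1965)
5. Gould, N.I.M., Toint, Ph.L.: Nonlinear programming without a penalty function or a filter. Math. Program. **122**, 155–196 (2010)
6. Han, S.P.: A globally convergent method for nonlinear programming. J. Optim. Theory Appl. **22**, 297–309 (1977)
7. Kiessling, D., Leyffer, S., Vanaret, C.: A unified funnel restoration SQP algorithm. arXiv:2409.09208 (2024)
8. Murray, W., Prieto, F.J.: A sequential quadratic programming algorithm using an incomplete solution of the subproblem. SIAM J. Optim. **5**, 590–640 (1995)
9. Solodov, M.V.: Global convergence of an SQP method without boundedness assumptions on any of the iterative sequences. Math. Program. **118**, 1–12 (2009)
10. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574 (2000)
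11. Wolfe, P.: On the convergence of gradient methods under constraint. IBM J. Res. Dev. **16**, 407–411 (1972)
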